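# Online Learning and Equilibrium Computation with Randomly Delayed Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimization (ERM) learns from independent data whenever uniform convergence holds, but it can have linear regret on an adversarial sequence. Assos et al. (2023) asked whether an ERM oracle nevertheless suffices for nonparametric online learning, and answered the question for binary classification. We answer it for real-valued classes and determine the optimal rate. In round $t$, our algorithm draws $k\le t$ with probability proportional to $1/k$ and plays an empirical risk minimizer of the first $t-k$ examples. For every bounded loss, its average regret after $T$ rounds is $O((1+\mathfrak R_L)/L)$, where $L=\lfloor\log_3T\rfloor$ and $\mathfrak R_n$ is the sequential Rademacher complexity. This one rule, with no regularization or tuning, therefore learns every online learnable class in binary classification and in regression with absolute loss. For every regular growth rate of $\mathfrak R_n$, the bound is optimal up to a constant among all ERM-oracle algorithms, even improper ones with unlimited calls. We also prove sharper bounds for finite and Littlestone classes, and improve the best-response complexity of coarse correlated equilibria in infinite real-valued games.

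## 1 Introduction

Online learning studies prediction on arbitrary data sequences. Its statistical theory closely parallels the theory for independent data: sequential Rademacher complexity and the sequential fat-shattering dimension determine which classes can be learned (Rakhlin et al., 2015a,b). No-regret learners also compute equilibria, since their joint play in a game approaches the set of coarse correlated equilibria (CCE).

The parallel breaks down for algorithms. With independent data, ERM handles every class that satisfies uniform convergence. Its online version, Follow-the-Leader, fails with just two hypotheses. The general replacements need a regularizer or cover tailored to the class, or must compute combinatorial dimensions of its subclasses. None of these is available when our only tool is a routine that fits the class to data. The same difficulty arises in large games, where a best-response routine may be the only access to a player's actions.

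Assos et al. (2023, Goal 1) asked whether nonparametric online learning can be carried out with an ERM oracle and standard arithmetic. Their setting includes classification and regression, and they gave algorithms for binary classification. To our knowledge, no ERM-oracle algorithm was known to have sublinear regret for every online learnable real-valued class.

We show that it suffices to run ERM with a random delay whose logarithm is roughly uniform.

**Contributions.** (i) Delayed ERM has sublinear regret whenever the sequential Rademacher complexity is sublinear. It uses one oracle call per round, allows arbitrary tie-breaking, and never inspects a loss value. (ii) Its rate is optimal among all oracle algorithms. For example, over classes with $\mathfrak R_n\le\sqrt n$, the optimal regret with an ERM oracle is $\Theta(T/\sqrt{\log T})$. (iii) On finite and Littlestone classes, the same algorithm is nearly optimal among learners that see only the empirical minimizers. (iv) In games, it becomes fictitious play with random delays and finds an approximate CCE. Table 1 summarizes the regret bounds.

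| Problems | Delayed ERM | Lower bound | Lower bound applies to |
|---|---|---|---|
| $\mathfrak R_n\le v(n)$ | $O(Tv(L)/L)$ | $\Omega(Tv(L)/L)$ | all oracle learners |
| $N$ hypotheses | $O(T\log N/L)$ | $\Omega(T\log N/L)$ | leader feedback |
| Littlestone dimension $d$ | $O(Td\log(eL/d)/L)$ | $\Omega(Td/L)$ | leader feedback |

*Table 1. Here $L=\lfloor\log_3T\rfloor$ and $d\le L$. The last two lower bounds require $N$, respectively $2^d$, to lie between $(4\ln T)^4$ and $T$.*

## 2 Related Work

**Online learning with optimization oracles.** Perturbing the leader gives no-regret algorithms for linear problems (Hannan, 1957; Kalai and Vempala, 2005), and subsampling the history does so for finite games (Li and Tewari, 2018). For general classes, efficient oracle algorithms are known against smoothed adversaries (Block et al., 2022; Haghtalab et al., 2022). Against unrestricted adversaries, Hazan and Koren (2016) showed that learning with $N$ experts requires $\tilde\Omega(\sqrt N)$ time even with an oracle.

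**Learning from offline outputs and rankings.** Foster et al. (2024) convert offline estimators into online estimators without observing outcomes. Their model is well specified and their learner sees the covariates. We assume neither. Liu et al. (2026) study finitely many actions ranked by their average utility. For nearly noiseless rankings, they prove an $\Omega(T/\log T)$ lower bound with two actions, using leads that grow and then shrink from a hidden turning point. Theorem 5.2 uses excursions of this shape for many experts.

**Multiscale prediction and the Hilbert transform.** Random time scales appear in selective prediction (Drucker, 2013; Qiao and Valiant, 2019), and mixtures over scales appear in swap-regret algorithms (Dagan et al., 2024; Peng and Rubinstein, 2024). We adapt Petermichl's (2000) representation of the Hilbert kernel as an average over shifted and dilated grids. The resulting estimate is analogous to the $o(\log n)$ bounds for Hilbert matrices on superreflexive Banach spaces (see Pisier, 2016). We prove the version we need directly.

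**The work of Assos et al. (2023).** This is the closest work. For binary classes of Littlestone dimension $d$, it obtains regret $\tilde O(\sqrt{2^{O(d)}T})$ with $T^{2^{O(d)}}$ calls. Kozachinskiy and Steifer (2024) and Attias et al. (2025) proved lower bounds exponential in $d$. Attias et al. (2026) reduced the number of calls to $O(T^{\mathrm{VC}+1})$. These algorithms have better regret than ours on binary classes, but they rely on binary labels. For real-valued payoffs, Assos et al. give equilibrium algorithms, with which we compare in Section 8.

## 3 Preliminaries

### 3.1 Online Learning

A problem consists of hypotheses $\mathcal H$, examples $\mathcal Z$, and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. In round $t$, the learner chooses a distribution $\pi_t$ over hypotheses and the adversary chooses $z_t$. Write
$$S_t(h)=\sum_{s\le t}\ell(h,z_s),\qquad S_t^*=\inf_{h\in\mathcal H}S_t(h),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\mathbb E_{h\sim\pi_t}\ell(h,z_t)-S_T^*.$$
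In *regression*, $\mathcal H\subseteq[-1,1]^{\mathcal X}$, $\mathcal Z=\mathcal X\times[-1,1]$, and $\ell(h,(x,y))=|h(x)-y|/2$. Binary classification is the case of values in $\{\pm1\}$. An *improper* learner may see $x_t$ and then predict any real number. Throughout, $C$ denotes an absolute constant.

### 3.2 Sequential Complexities

The unnormalized sequential Rademacher complexity is
$$\mathfrak R_n=\sup_{\mathbf z}\mathbb E\sup_{h\in\mathcal H}\sum_{j=1}^n\epsilon_j\,\ell\big(h,\mathbf z_j(\epsilon_1,\dots,\epsilon_{j-1})\big),$$
where the $\epsilon_j$ are independent uniform signs and $\mathbf z_j:\{\pm1\}^{j-1}\to\mathcal Z$. Let $\mathfrak R_n^*$ be the same quantity for the *transposed class* $\{\ell(\cdot,z):z\in\mathcal Z\}\cup\{0\}$ on the domain $\mathcal H$. We use three known facts.

**(F1)** A regression class is online learnable if and only if its sequential fat-shattering dimension is finite at every scale (Rakhlin et al., 2015a).

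**(F2)** Suppose a class of $[-1,1]$-valued functions has sequential fat-shattering dimension at most $d\ge1$ at scale $\eta\le1$. On every tree of depth $n\ge d$, it has a sequential $\ell_\infty$-cover of radius $C\eta$ and size at most $(Cn/(\eta d))^d$. Hence its sequential Rademacher complexity is at most
$$C\eta n+C\sqrt{dn\ln(en/(\eta d))}$$
(Rakhlin et al., 2015b). The cover gives the same bound after composing with the absolute loss or adding the zero function.

**(F3)** A binary class of Littlestone dimension $d$ has a deterministic learner that makes at most $d$ mistakes on every realizable sequence. Its predictor depends only on the list of labeled examples on which it has erred (Littlestone, 1988).

## 4 Online Learning with an ERM Oracle

For $\beta\ge0$, call $h_t$ a *$\beta$-leader* at time $t$ if $S_t(h_t)\le S_t^*+\beta$. Every hypothesis is a leader at time $0$. We consider two kinds of access.

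**Oracle access.** The learner sees the data but does not know $\mathcal H$. In each round it may make any finite number of oracle calls. A call submits a finite sample of arbitrary examples with arbitrary real weights, and returns a minimizer of the weighted loss. Returned hypotheses can be evaluated freely.

**Leader feedback.** The learner sees no examples and no losses. After round $t$, it receives only a $\beta$-leader $h_t$.

Leader feedback can be simulated with one oracle call per round. All our upper bounds use only leader feedback.

A function $v:\mathbb N\to[1,\infty)$ is a *regular rate* if $v(1)=1$, $v(n)/n$ is nonincreasing, and $v(n)/\sqrt n$ is nondecreasing. Examples are $n^\gamma$ for $\gamma\in[1/2,1]$ and $\min\{n,\sqrt{dn}\}$ for $d\ge1$.

## 5 Hardness Results

We first show that oracle access can slow learning exponentially, however many calls are made.

**Theorem 5.1.** *Let $v$ be a regular rate. There is a distribution over regression classes, exact oracles and infinite data sequences with the following properties. Almost surely, $\mathfrak R_n\le v(n)$ for all $n$. For every $T\ge3$, every learner with oracle access, possibly randomized and improper, satisfies*
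$$\mathbb E\,\mathrm{Reg}_T\ge\frac{T\,v(L)}{18L},\qquad L=\lfloor\log_3T\rfloor.$$

The construction hides threshold classes, as in the binary lower bounds of Kozachinskiy and Steifer (2024) and Attias et al. (2025). It uses classes of growing size and scales their amplitudes so that their union has complexity at most $v$.

Under leader feedback, a known finite class is already hard.

**Theorem 5.2.** *Let $T\ge3$ and $(4\ln T)^4\le N\le T$. Let $\mathcal H=[N]$, $\mathcal Z=\{0,1\}^N$, and $\ell(i,z)=z(i)$. There is a distribution over data sequences and a rule for choosing exact leaders such that every learner with leader feedback satisfies*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{T\ln N}{6\ln T}-2.$$

This class has Littlestone dimension $\lfloor\log_2N\rfloor$. In the construction, some expert always has average loss about $1/2$. Yet, given the past leaders, every expert has a larger expected loss in the next round. Both theorems are proved in Appendix A.

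## 6 Online Learning with Delayed ERM

### 6.1 The Algorithm

**Algorithm 1 (Delayed ERM).** Let $w_k=1/(k+\beta)$ and $W_t=\sum_{k=1}^tw_k$. In round $t$, draw $k\in[t]$ with probability $w_k/W_t$ and play $h_{t-k}$.

For exact leaders, $\beta=0$ and the algorithm has no parameters. It does not need the horizon.

### 6.2 Optimal Regret

**Theorem 6.1.** *Let $T\ge3(1+\beta)$ and $L=\lfloor\log_3(T/(1+\beta))\rfloor$. For every problem, every data sequence and every sequence of $\beta$-leaders, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\frac TL\Big(60\min\{\mathfrak R_L,\mathfrak R_L^*\}+100\Big).$$

Since the bound holds for each sequence, it covers adaptive adversaries and adversarial tie-breaking.

The proof, in Appendix B, compares the algorithm with its mirror image, which plays the future leader $h_{t+k-1}$ with weight $w_k$. The mirror image has small regret because it is a mixture of block versions of Be-the-Leader. The difference between the two is essentially
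$$\frac1{\ln T}\sum_{s\ne t}\frac{\ell(h_s,z_t)}{t-s}.$$
Each of the $L$ scales of $|t-s|$ can contribute order $T$ to this sum. We represent the scales as the levels of a tree. Their total contribution is then bounded by a Rademacher sum with only $L$ terms.

**Corollary 6.2.** *For fixed $\beta$, Algorithm 1 has regret $o(T)$ on every online learnable regression or binary classification class. For every regular rate $v$, the optimal worst-case regret with an exact ERM oracle, over regression classes with $\mathfrak R_n\le v(n)$, is*
$$\Theta\big(T\,v(L)/L\big),\qquad L=\lfloor\log_3T\rfloor,$$
*with absolute constants. Algorithm 1 attains this rate for all $v$ simultaneously.*

*Proof.* By (F1) and (F2), learnability implies $\mathfrak R_n=o(n)$, so the first claim follows from Theorem 6.1. The rest combines Theorems 5.1 and 6.1 with $v(L)\ge1$. ∎

The tolerance $\beta$ also saves oracle calls. An exact leader recomputed every $b$ rounds is always a $(b-1)$-leader. Thus, for $6\le Q\le T$, a total of $Q$ calls gives Theorem 6.1 with $L\ge\lfloor\log_3(Q/2)\rfloor$.

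## 7 Finite and Littlestone Classes

For $N$ hypotheses, Theorem 6.1 gives average regret $O(\sqrt{\log N/L})$. The same algorithm in fact achieves the square of this rate.

**Theorem 7.1.** *In the setting of Theorem 6.1, the following hold.*

1. *If $|\mathcal H|=N$, then $\mathrm{Reg}_T\le CT\ln(2N)/L$.*
2. *If $\ell$ is binary and $\{\ell(h,\cdot):h\in\mathcal H\}$ has Littlestone dimension at most $d$, where $1\le d\le L$, then $\mathrm{Reg}_T\le CTd\ln(eL/d)/L$.*

In binary classification, the loss class has the same Littlestone dimension as $\mathcal H$. Exact leaders therefore give average regret $\varepsilon\le1/2$ after $(1/\varepsilon)^{O(d/\varepsilon)}$ rounds.

The improvement comes from the fact that a fixed hypothesis's average loss along the tree is a bounded martingale. Its variance over all scales together is therefore bounded. The proof is in Appendix C.

## 8 Equilibrium Computation with Delayed Best Responses

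Consider a game with $P$ players, arbitrary action sets $\mathcal A_i$, and losses in $[0,1]$. A distribution over profiles is an $\varepsilon$-CCE if no player can lower its expected loss by more than $\varepsilon$ by committing to a fixed action.

Player $i$ faces the problem with $\mathcal H=\mathcal A_i$ and $\mathcal Z=\prod_{j\ne i}\mathcal A_j$, whose complexities we denote by $\mathfrak R_{i,n}$ and $\mathfrak R^*_{i,n}$. Under Algorithm 1, it best-responds to the empirical distribution of its opponents' play up to a random earlier time.

**Theorem 8.1.** *Suppose all players independently run Algorithm 1 with exact best responses for $T\ge3$ rounds, and let $L=\lfloor\log_3T\rfloor$. With probability at least $1-\delta$, the empirical distribution of play is an $\varepsilon_T$-CCE, where*
$$\varepsilon_T=\max_i\frac{60\min\{\mathfrak R_{i,L},\mathfrak R^*_{i,L}\}+100}{L}+\sqrt{\frac{\ln(P/\delta)}{2T}}.$$
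*In particular, let $\varepsilon\le1/2$. Suppose each player's loss class, or its transpose, has sequential fat-shattering dimension at most $d\ge1$ at scale $\varepsilon/C$. Then an $\varepsilon$-CCE is reached after*
$$\exp\big(O(d\,\varepsilon^{-2}\log(1/\varepsilon))\big)+O\big(\varepsilon^{-2}\log(P/\delta)\big)$$
*rounds, with one best-response call per player per round.*

The corresponding bound of Assos et al. (2023, Table 2) is $\exp(O(Pd/\varepsilon^3))$ iterations. For exact best responses, Theorem 8.1 removes the number of players and almost a factor $1/\varepsilon$ from the exponent. Its dynamics are also uncoupled and use no payoff evaluations. The proof is in Appendix D.

## 9 Conclusion and Limitations

A random delay makes ERM a universal online learner for binary classification and absolute-loss regression. As a function of sequential Rademacher complexity, no oracle algorithm has a better worst-case rate.

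This rate is slow, and Theorem 5.1 shows that faster rates need further structure. Our optimality claim is over all classes with a given complexity bound, not for each class separately. For general losses, the guarantee needs $\mathfrak R_n$ or $\mathfrak R_n^*$ to be sublinear, much as the usual guarantee for ERM needs uniform convergence. Under leader feedback, a factor $\log(eL/d)$ remains between our bounds for Littlestone classes, and Theorem 5.2 does not cover $N<(4\ln T)^4$.

## References

- Assos, Attias, Dagan, Daskalakis, Fishelson (2023). Online learning and solving infinite games with an ERM oracle. *COLT*.
- Attias, Hanneke, Ramaswami (2025). Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. *NeurIPS*.
- Attias, Hanneke, Ramaswami (2026). Regret–oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155.
- Ben-David, Pál, Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
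- Block, Dagan, Golowich, Rakhlin (2022). Smoothed online learning is as easy as statistical learning. *COLT*.
- Dagan, Daskalakis, Fishelson, Golowich (2024). From external to swap regret 2.0. *STOC*.
- Drucker (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*.
- Foster, Han, Qian, Rakhlin (2024). Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122.
- Haghtalab, Han, Shetty, Yang (2022). Oracle-efficient online learning for smoothed adversaries. *NeurIPS*.
- Hannan (1957). Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games III*.
- Hazan, Koren (2016). The computational power of optimization in online learning. *STOC*.
- Kalai, Vempala (2005). Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*
- Kaluza (1928). Über die Koeffizienten reziproker Potenzreihen. *Math. Z.*
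- Kozachinskiy, Steifer (2024). Simple online learning with consistent oracle. *COLT*.
- Li, Tewari (2018). Sampled fictitious play is Hannan consistent. *Games Econ. Behav.*
- Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Liu, Chen, Fan, Farina, Ozdaglar, Zhang (2026). Online learning and equilibrium computation with ranking feedback. *ICLR*.
- Peng, Rubinstein (2024). Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*.
- Petermichl (2000). Dyadic shifts and a logarithmic estimate for Hankel operators with matrix symbol. *C. R. Acad. Sci. Paris*.
- Pisier (2016). *Martingales in Banach Spaces*. Cambridge University Press.
- Qiao, Valiant (2019). A theory of selective prediction. *COLT*.
- Rakhlin, Sridharan, Tewari (2015a). Online learning via sequential complexities. *JMLR*.
- Rakhlin, Sridharan, Tewari (2015b). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Relat. Fields*.

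## A Proofs for Section 5

### A.1 Proof of Theorem 5.1

Draw $x_1,x_2,\dots$ uniformly from $\mathcal X=[0,1]$ and $y_1,y_2,\dots$ uniformly from $\{\pm1\}$, all independently. For $i\ge1$, block $i$ consists of the rounds $3^{i-1}\le t<3^i$. Put $\theta_i=v(i)/(2i)\le1/2$.

For $s$ in block $i$ and $\sigma\in\{\pm1\}$, define
$$h_{s,\sigma}(x)=\begin{cases}\theta_iy_t&\text{if }x=x_t\text{ for some }t<s\text{ in block }i,\\ \theta_i\sigma&\text{if }x=x_s,\\0&\text{otherwise.}\end{cases}$$
The class consists of these functions and $0$, in the order $0,h_{1,+},h_{1,-},h_{2,+},\dots$. The oracle returns the first minimizer. A minimizer exists because the class has finitely many restrictions to any finite set.

**Complexity.** Fix a tree $\mathbf z$ of depth $n$, and let
$$X_h=\sum_{j=1}^n\epsilon_j\big(\ell(h,\mathbf z_j)-\ell(0,\mathbf z_j)\big).$$
The subtracted sum has mean zero, so it suffices to bound $\mathbb E\sup_hX_h$. If $h$ belongs to block $i$, each increment has magnitude at most $v(i)/(4i)$.

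For $i\ge n$, this gives $X_h\le v(n)/4$. For $i<n$, Azuma's inequality and $v(i)^2/i\le v(n)^2/n$ give
$$\Pr(X_h>u\,v(n))\le e^{-8u^2i}.$$
Block $i$ has $4\cdot3^{i-1}$ hypotheses. For $u\ge1/2$, a union bound yields $\Pr(\sup_hX_h>u\,v(n))\le7e^{-8u^2}$. Therefore
$$\mathfrak R_n\le v(n)\Big(\frac12+\int_{1/2}^\infty7e^{-8u^2}du\Big)\le v(n).$$

**Regret.** We may assume that all calls of round $t$ occur after $x_t$ is revealed and before $y_t$ is revealed. Consider a modified interaction in which the oracle in round $t$ searches only over $0$ and the $h_{s,\sigma}$ with $s\le t$. These functions are determined by $x_{\le t}$ and $y_{<t}$. The learner's queries and prediction in round $t$ therefore depend only on these variables and its own randomness. In particular, the queries almost surely avoid $x_{t+1},x_{t+2},\dots$.

On such a query, every $h_{s,\sigma}$ with $s>t$ agrees with either $h_{t,y_t}$ or $0$, and both come earlier in the order. So the true oracle gives the same answer as the modified one. By induction over the calls, the two interactions coincide almost surely.

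The prediction in round $t$ is thus independent of $y_t$, and its expected loss is at least $1/2$. Block $L$ ends at $s=3^L-1<T$ and contains at least $2T/9$ rounds. The hypothesis $h_{s,y_s}$ has loss $(1-\theta_L)/2$ on this block and $1/2$ elsewhere. Hence
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{2T}9\cdot\frac{\theta_L}2=\frac{Tv(L)}{18L}.\qquad∎$$

### A.2 Proof of Theorem 5.2

Put $\delta=\ln N/(2\ln T)\le1/2$ and $\alpha=1-\delta$. Let $\tau$ be a positive random integer with
$$\Pr(\tau>a)=q_a:=(a+1)^{-\alpha},\qquad a=0,1,2,\dots.$$
Each expert independently draws $\tau$, receives $\tau$ ones followed by $\tau$ zeros, and repeats with a fresh draw. An expert *renews* at time $0$ and at the end of each such excursion. Thus $S_t(i)\ge t/2$, with equality exactly at renewals.

**Every expert has large conditional loss.** Condition on the renewal times of all experts up to time $t$. Suppose expert $i$ last renewed at time $t-a$. All that is known about its current excursion is $2\tau>a$. Its next loss is therefore $1$ with probability
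$$\frac{q_a}{q_{\lfloor a/2\rfloor}}\ge2^{-\alpha}\ge\frac{1+\delta\ln2}2.\tag{1}$$

**Some expert renews at every even time.** Let $u_n$ be the probability that a given expert renews at time $2n$. Conditioning on the last renewal gives
$$\sum_{k=0}^mu_kq_{m-k}=1\qquad(m\ge0).\tag{2}$$
In terms of generating functions, $(1-x)U(x)=1/Q(x)$. Kaluza's (1928) theorem states that if $q$ is positive and log-convex with $q_0=1$, then every nonconstant coefficient of $1/Q$ is nonpositive. Our $q$ satisfies these conditions, so $u_n$ is nonincreasing.

Fix $1\le n\le T$. Equation (2) with $m=n-1$ gives $\sum_{k<n}u_k\le n^\alpha$. With $m=5n-1$, it then gives
$$1\le n^\alpha(4n)^{-\alpha}+u_n\sum_{j=1}^{4n}j^{-\alpha}\le\frac12+\frac{2n^\delta}{\delta}u_n.$$
Since $T^\delta=\sqrt N$, we obtain $u_n\ge\delta/(4\sqrt N)$. Let $E$ be the event that some expert renews at each even time up to $T$. Then
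$$\Pr(E^c)\le\frac T2e^{-\delta\sqrt N/4}\le\frac1{2T},$$
where the last step uses $\sqrt N\ge16\ln^2T$.

**Conclusion.** Let $\hat h_t$ be the least index that renews at time $2\lfloor t/2\rfloor$, or $1$ if there is none. On $E$, its cumulative loss is $\lceil t/2\rceil$, so it is an exact leader. Report $\hat h_t$ whenever it is a leader, and any leader otherwise.

By (1), a learner fed the sequence $\hat h_t$ has expected loss at least $T(1+\delta\ln2)/2$. On $E$, this is the actual feedback and $S_T^*\le(T+1)/2$. Therefore
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{T\delta\ln2}2-\frac12-2T\Pr(E^c)\ge\frac{T\ln N}{6\ln T}-2.\qquad∎$$

## B Proof of Theorem 6.1

Fix the data and the leaders, and put $b=1+\beta$. Then $W_T\ge\ln(1+T/b)\ge L$. Set $h_s=h_0$ for $s<0$ and $h_s=h_T$ for $s>T$. For $t\notin[T]$, let $z_t=\bot$ be a null example with $\ell(\cdot,\bot)=0$.

### B.1 Comparison with Future Leaders

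Define
$$B=\sum_{t=1}^T\sum_{k=1}^Tw_k\big(\ell(h_{t-k},z_t)-\ell(h_{t+k-1},z_t)\big).$$

**Lemma B.1.** $W_T\,\mathrm{Reg}_T\le B+4T$.

*Proof.* We use a block form of the Be-the-Leader argument (Kalai and Vempala, 2005). Fix $m\in[T]$ and partition the integers into consecutive blocks of length $m$. Their nonempty intersections with $[T]$ are $(t_{i-1},t_i]$, where $0=t_0<\dots<t_n=T$ and $n\le T/m+2\le3T/m$. For each block,
$$\sum_{t_{i-1}<t\le t_i}\ell(h_{t_i},z_t)=S_{t_i}(h_{t_i})-S_{t_{i-1}}(h_{t_i})\le S^*_{t_i}-S^*_{t_{i-1}}+\beta.$$
Let $e(t)$ be the right endpoint of the full block containing $t$. Summing over blocks gives $\sum_t\ell(h_{e(t)},z_t)\le S_T^*+3\beta T/m$.

As the partition runs through its $m$ shifts, $e(t)$ takes each value $t,\dots,t+m-1$ once. Hence
$$\sum_{t=1}^T\sum_{k=1}^m\ell(h_{t+k-1},z_t)\le mS_T^*+3\beta T.$$
Multiply by $w_m-w_{m+1}\ge0$ for $m<T$ and by $w_T$ for $m=T$, and sum over $m$. This yields
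$$\sum_{t=1}^T\sum_{k=1}^Tw_k\,\ell(h_{t+k-1},z_t)\le W_TS_T^*+3\beta Tw_1\le W_TS_T^*+3T.$$

Finally, the law of the delay in round $t$ has total variation distance $(W_T-W_t)/W_T$ from the law $(w_k/W_T)_{k\in[T]}$. Since $\sum_t(W_T-W_t)=\sum_k(k-1)w_k\le T$, the lemma follows. ∎

### B.2 From the Hilbert Kernel to a Tree

For real $s,t$, let $A(s,t)=\ell(h_{\lceil s\rceil},z_{\lceil t\rceil})$. Write $\bar A(J,J')$ for its average over $J\times J'$. For an interval $I$, let $I^1,I^2,I^3$ be its thirds from left to right. With $a=(1,0,-1)$ and $c=(-1,2,-1)$, define
$$D(I)=\sum_{p,q=1}^3a_pc_q\,\bar A(I^p,I^q).$$
Given an interval $I_0$, draw $\omega_1,\dots,\omega_L$ independently and uniformly from $\{1,2,3\}$, and set $I_j=I_{j-1}^{\omega_j}$. Let
$$\Lambda(I_0)=\mathbb E\sum_{j=1}^LD(I_{j-1}),\qquad\Lambda=\sup_{I_0}\Lambda(I_0).$$
If $I_0$ does not meet $(0,T]$, then $\Lambda(I_0)=0$. In particular, $\Lambda\ge0$.

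**Lemma B.2.** $B\le5T\Lambda+91T$.

*Proof.* **Averaging over shifts.** View $a$ and $c$ as step functions on $(0,3]$, equal to zero elsewhere, and let
$$\gamma(x)=\int a(y)\,c(y+x)\,dy.$$
This function is linear between consecutive integers and vanishes outside $[-3,3]$. Its values are $\gamma(0)=0$, $\gamma(\pm1)=\pm2$ and $\gamma(\pm2)=\mp1$. Thus $\gamma$ is odd, $|\gamma|\le2$, and $\int_0^\infty\gamma=1$. By Fubini's theorem,
$$G(r):=\int_{\mathbb R}D((u,u+3r])\,du=\frac1r\iint\gamma\Big(\frac{t-s}r\Big)A(s,t)\,ds\,dt.$$

**Averaging over scales.** Put $\bar r=3^Lb$, so that $T/3<\bar r\le T$. Define
$$B'=\int_b^{\bar r}G(r)\frac{dr}r=\int_b^{3b}\sum_{i=0}^{L-1}G(3^i\rho)\frac{d\rho}\rho.$$
By translation invariance of Lebesgue measure,
$$\sum_{i=0}^{L-1}G(3^i\rho)=\int_{\mathbb R}\Lambda((u,u+3^L\rho])\,du.$$
The last integrand vanishes outside an interval of length $T+3^L\rho\le4T$. Consequently,
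$$B'\le4T\Lambda\ln3\le5T\Lambda.\tag{3}$$

**Comparing the kernels.** We also have $B'=\iint\kappa(t-s)A(s,t)\,ds\,dt$, where $\kappa$ is odd and, for $x>0$,
$$\kappa(x)=\int_b^{\bar r}\gamma(x/r)\frac{dr}{r^2}=\frac1x\int_{x/\bar r}^{x/b}\gamma(y)\,dy.$$
These two formulas show that:

- $|\kappa(x)|\le\min\{2/b,\ 6/|x|\}$ for all $x$;
- $\kappa(x)=0$ for $|x|\ge3T$;
- $|\kappa(x)-1/x|\le2/\bar r\le6/T$ for $|x|\ge3b$.

Integrating over unit squares gives
$$B'=\sum_{t=1}^T\sum_{k\in\mathbb Z}K'(k)\,\ell(h_{t-k},z_t),\qquad K'(k)=\int_{-1}^1\kappa(k+x)(1-|x|)\,dx.$$
The sum $B$ has the same form with a kernel $K$. Here $K(k)=w_k$ for $1\le k\le T$, $K(k)=-w_{1-k}$ for $1-T\le k\le0$, and $K(k)=0$ otherwise. We bound $\sum_k|K(k)-K'(k)|$ over three ranges.

- For $|k|<3b+1$, there are at most $9b$ terms, each at most $3/b$. They contribute at most $27$.
- For $3b+1\le|k|<T$, we have $|K(k)-1/k|\le b/k^2$ and $|K'(k)-1/k|\le2/k^2+6/T$. These terms contribute at most $14$.
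- For $|k|\ge T$, at most $5T$ terms are nonzero, each at most $1/T+6/(T-1)\le10/T$. They contribute at most $50$.

Since the losses lie in $[0,1]$, we obtain $|B-B'|\le91T$. Together with (3), this proves the lemma. ∎

Lemmas B.1 and B.2 give
$$\mathrm{Reg}_T\le\frac TL(5\Lambda+100).\tag{4}$$

### B.3 Bounding the Tree Sum

Let $\nu_I$ be the law of $z_{\lceil t\rceil}$ for $t$ uniform in $I$. For a function $f$ on $\mathcal Z\cup\{\bot\}$, write $f(\nu)$ for its mean under $\nu$, and set
$$y_j(f)=\sum_{q=1}^3c_q\,f(\nu_{I_{j-1}^q}).$$
Generate $\omega_1,\dots,\omega_L$ from a uniform point $s\in I_0$, so that $s\in I_j$ for every $j$. Let $g=\ell(h_{\lceil s\rceil},\cdot)$. Conditionally on $I_{j-1}$, the mean of $a_{\omega_j}y_j(g)$ is $D(I_{j-1})/3$. Thus
$$\Lambda(I_0)=3\,\mathbb E\sum_{j=1}^La_{\omega_j}y_j(g).\tag{5}$$

**Lemma B.3.** $\Lambda\le12\min\{\mathfrak R_L,\mathfrak R_L^*\}$.

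*Proof.* Let $\xi:\{1,2,3\}\to[-1,1]$ have mean zero. Let $\nu_j$ be a finitely supported distribution on $\mathcal Z\cup\{\bot\}$ determined by $\omega_{<j}$. We first check the standard comparison
$$\mathbb E\sup_h\sum_{j=1}^L\xi(\omega_j)\,\ell(h,\nu_j)\le\mathfrak R_L.\tag{6}$$
For bounded $F:\mathcal H\to\mathbb R$, define
$$V_0(F)=\sup_hF(h),\qquad V_n(F)=\sup_{z\in\mathcal Z}\mathbb E_\epsilon V_{n-1}(F+\epsilon\,\ell(\cdot,z)).$$
Each $V_n$ is convex, $V_{n-1}\le V_n$ by Jensen's inequality, and $V_L(0)=\mathfrak R_L$. For every $\nu$ as above,
$$\mathbb E_\omega V_{n-1}\big(F+\xi(\omega)\ell(\cdot,\nu)\big)\le\mathbb E_\epsilon V_{n-1}\big(F+\epsilon\,\ell(\cdot,\nu)\big)\le V_n(F).$$
The first inequality uses convexity in the multiplier. The second uses convexity in $\nu$, with $V_{n-1}\le V_n$ handling the null example. Iterating over $j$ proves (6).

In (5), split $y_j$ into its three terms and bound each resulting sum by its supremum over $h$. Applying (6) with $\xi=\pm a$ gives
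$$\Lambda(I_0)\le3\sum_q|c_q|\,\mathfrak R_L=12\mathfrak R_L.$$

For the transposed bound, let $\mu_I$ be the law of $h_{\lceil s\rceil}$ for $s$ uniform in $I$. Generating the $\omega_j$ from a uniform $t\in I_0$ gives
$$\Lambda(I_0)=3\,\mathbb E\sum_{j=1}^Lc_{\omega_j}\sum_{p=1}^3a_p\,\ell(\mu_{I_{j-1}^p},z_{\lceil t\rceil}).$$
Apply (6) to the transposed class with $\xi=\pm c/2$. This yields $\Lambda(I_0)\le6\sum_p|a_p|\,\mathfrak R_L^*=12\mathfrak R_L^*$. ∎

Substituting Lemma B.3 into (4) proves Theorem 6.1. ∎

## C Proof of Theorem 7.1

We keep the notation of Appendix B. By (4), it suffices to bound (5).

### C.1 An Exponential Moment Independent of the Depth

**Lemma C.1.** *Let $0\le i\le i'\le L$, and let $f:\mathcal Z\cup\{\bot\}\to[0,1]$ be determined by $\omega_{\le i}$. Then*
$$\mathbb E\Big[\exp\Big(\frac16\sum_{j=i+1}^{i'}a_{\omega_j}y_j(f)\Big)\,\Big|\,\omega_{\le i}\Big]\le2.$$

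*Proof.* Let $\phi(u)=2-u^2$. On $[0,1]$, it is $2$-Lipschitz and takes values in $[1,2]$. Fix $j>i$ and condition on $\omega_{<j}$. Put
$$u=f(\nu_{I_{j-1}}),\qquad\delta_p=f(\nu_{I_{j-1}^p})-u,\qquad\Delta=\delta_1-\delta_3.$$
Since $\delta_1+\delta_2+\delta_3=0$, we have
$$y_j(f)=3\delta_2,\qquad\frac13\sum_p\delta_p^2=\frac{\delta_2^2}2+\frac{\Delta^2}6.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\begin{aligned}\frac13\sum_pe^{a_p\delta_2/2}\phi(u+\delta_p)&\le\phi(u)-\frac{\delta_2^2}2-\frac{\Delta^2}6+\frac{|\delta_2||\Delta|}3+\frac{\delta_2^2}3\\&=\phi(u)-\frac{(|\delta_2|-|\Delta|)^2}6\le\phi(u).\end{aligned}$$
Hence the process
$$\phi(f(\nu_{I_n}))\exp\Big(\frac16\sum_{j=i+1}^na_{\omega_j}y_j(f)\Big),\qquad n\ge i,$$
is a supermartingale. The claim follows from $1\le\phi\le2$. ∎

### C.2 Finite Classes

For $h\in\mathcal H$, let $Y_h=\sum_ja_{\omega_j}y_j(\ell(h,\cdot))$. Equation (5), Jensen's inequality and Lemma C.1 give
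$$\Lambda(I_0)\le3\,\mathbb E\max_hY_h\le18\ln\sum_h\mathbb Ee^{Y_h/6}\le18\ln(2N).$$
This proves part 1.

### C.3 Littlestone Classes

We apply the expert construction of Ben-David et al. (2009) along the levels of the tree. Let $f_\sigma$ be the predictor from (F3) for the loss class when its list of mistakes is $\sigma$. Define it arbitrarily for lists that cannot occur, and set $f_\sigma(\bot)=0$.

For each node $I$ of the ternary tree, draw $\zeta_I\sim\nu_I$. These draws are independent of one another and of $s$. Write $\zeta_j=\zeta_{I_{j-1}}$.

For every $M\subseteq[L]$ with $|M|\le d$, define predictors $f_j^M$ as follows. Start with the empty list $\sigma$. At level $j$, set $f_j^M=f_\sigma$. If $j\in M$, then append $(\zeta_j,1-f_j^M(\zeta_j))$ to $\sigma$. Let
$$Y_M=\sum_{j=1}^La_{\omega_j}y_j(f_j^M).$$

**Approximation.** Run the learner of (F3) on $\zeta_1,\dots,\zeta_L$ labeled by $g$, and let $M^*$ be the set of levels where it errs. Then $|M^*|\le d$, and its predictor at level $j$ is $f_j^{M^*}$. This predictor is determined by $s$ and $\zeta_{<j}$. Given these, $\zeta_j$ has law $\nu_{I_{j-1}}$. Therefore
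$$\mathbb E\sum_{j=1}^L\nu_{I_{j-1}}\{f_j^{M^*}\ne g\}=\mathbb E|M^*|\le d.$$
For binary $f$, we have $|y_j(f)-y_j(g)|\le6\,\nu_{I_{j-1}}\{f\ne g\}$. Equation (5) now gives
$$\Lambda(I_0)\le18d+3\,\mathbb E\max_MY_M.$$

**The maximum.** Condition on all the $\zeta_I$ and fix $M$. Cutting $[L]$ after each element of $M$ produces at most $d+1$ deterministic intervals. On each of them, $f_j^M$ is a single function determined by the digits preceding that interval. Applying Lemma C.1 to the intervals from last to first gives $\mathbb Ee^{Y_M/6}\le2^{d+1}$.

There are at most $(eL/d)^d$ sets $M$. As in Appendix C.2,
$$\Lambda(I_0)\le18d+18\ln\big(2^{d+1}(eL/d)^d\big)\le Cd\ln(eL/d).$$
This proves part 2. ∎

## D Proof of Theorem 8.1

Theorem 6.1 bounds each player's regret, with the loss averaged over its own delay, on every realized sequence of opposing profiles. Condition on the past and on the opponents' current actions. The player's realized loss minus this average then has mean zero and lies in an interval of length $1$.

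By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ the sum of these differences is at most $\sqrt{T\ln(P/\delta)/2}$ for every player. A player's realized regret divided by $T$ equals the supremum of its gains from fixed deviations under the empirical distribution. This proves the formula for $\varepsilon_T$.

For the second claim, apply (F2) at scale $\eta=\varepsilon/C$, with $C$ sufficiently large. The first term of $\varepsilon_T$ is at most $\varepsilon/2$ once $L\ge C'd\,\varepsilon^{-2}\ln(1/\varepsilon)$, for an absolute constant $C'$. The second term is at most $\varepsilon/2$ once $T\ge2\varepsilon^{-2}\ln(P/\delta)$. ∎
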